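# Langevin Sampling of Jump Diffusions and the Critical Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** The law of a conditioned diffusion can be sampled by running a stochastic heat equation which preserves it. This article determines what becomes of the method when the noise has jumps. We study an SDE in $\mathbb R^d$ with smooth bounded drift, driven by a Brownian motion plus an independent Lévy jump process. The right end-point may be free or pinned, and the log-likelihood is smooth and bounded. The Lévy measure has a density of order $|z|^{\delta-d}$ near the origin, with $-2<\delta\le d$, which decays exponentially along rays.

We construct a reversible weak solution of the Langevin SPDE, which is the limit of its Galerkin approximations, and prove that it is ergodic if and only if $\delta<4$. Below the threshold it creates and destroys jumps, although it moves continuously in $L^2$. At and above the threshold the jump times never change. For Gaussian jump sizes $\delta=d$, so the method works in at most three dimensions.

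For the finite difference version with $n$ grid points, run in continuous algorithmic time, mixing from a warm start is uniform in $n$ when $\delta<4$. With a free end-point the relaxation time is $\mathcal O(1)$ for $\delta<4$ and $n^{(\delta-4)/2+o(1)}$ for $\delta\ge4$. When the jump rate is finite, preconditioning with the Brownian covariance destroys mesh-independence in every dimension.

**Mathematics Subject Classification (2020).** Primary 60H15; Secondary 65C40, 60G51, 60J46.

**Keywords.** Path sampling, Lévy noise, Langevin SPDEs, spectral gap, preconditioning.

## 1. Introduction

A probability measure on paths can be explored by solving a stochastic partial differential equation (SPDE) in which physical time plays the part of space. For additive Gaussian noise this was made rigorous in [12, 22]. Beskos and Stuart [4] built MCMC methods on such equations, and asked for the theory to be extended in four directions: non-gradient drifts, state-dependent noise, degenerate noise and non-Gaussian noise. There has been substantial progress on the first three [10, 5, 13]. Here we take up the fourth, for noise made of a Brownian motion and an independent jump process.

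The difficulty is to know whether the invariant equation actually samples. Path laws with different jumps are mutually singular. Existing methods therefore update the jumps explicitly [8, 9], or build their proposals from the law of the noise [3, 14]. The Langevin equation has no such moves: it is driven by additive Gaussian noise and is continuous in $L^2$. We show, for the class of problems in Condition 1 below, that it nevertheless explores all configurations of jumps exactly when small jumps are frequent enough. The criterion is $\delta<4$, where $|z|^{\delta-d}$ is the order of the Lévy density at the origin.

Section 2 introduces the target measures. In Section 3 we construct the Langevin SPDE and state the criterion for ergodicity. Section 4 gives the consequences for computational complexity, and Section 5 summarizes and lists what remains open. All proofs are in the Appendix.

## 2. Measures on Function Space

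**2.1. The Model.** Let $\eta$ be a Poisson random measure on $(0,1)\times\mathbb R^d$, with atoms $a=(t,z)$ and intensity $\lambda(da)=dt\,\nu(dz)$. Let $J(t)$ be the compensated sum of the jumps $z$ up to time $t$, and let $B$ be an independent standard Brownian motion. We consider

$$dx=f(x)\,dt+dB+dJ,\qquad x(0)=x^-,\quad t\in[0,1]. \tag{1}$$

In the *free case* nothing is imposed at $t=1$. In the *bridge case* we condition on $x(1)=x^+$. Observations enter through a further weight $\exp(-\Phi(x))$, defined on $\mathcal H=L^2([0,1],\mathbb R^d)$. These are the analogues of the signal processing and molecular dynamics problems of [4]. We write $C^k_b$ for functions which are bounded and have $k$ bounded continuous derivatives.

**Condition 1.** *(i) $\nu(dz)=|z|^{\delta-d}g(z)\,dz$, where $-2<\delta\le d$ and $g\ge0$ is bounded and not almost everywhere zero. There are $c_0,C_0>0$ such that*

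$$g(ue)\le C_0\,e^{-c_0(u-r)}g(re)\qquad\text{whenever } |e|=1,\ 0<r\le u. \tag{2}$$

*(ii) $f\in C^2_b(\mathbb R^d,\mathbb R^d)$ and $\Phi\in C^1_b(\mathcal H)$.*

Condition 1 is in force throughout. The drift need not be a gradient. The jump rate is finite exactly when $\delta>0$. Every log-concave jump density which is positive near the origin, in particular every non-degenerate Gaussian, satisfies (i) with $\delta=d$. Exponentially tempered stable noise of index $\alpha\in[0,2)$ satisfies it with $\delta=-\alpha$.

**2.2. The Target and its Discretization.** Let $B^\circ$ be a standard Brownian bridge independent of $\eta$. The reference measure $\mathbf P$, with expectation $\mathbf E$, is the law of

$$X(t)=x^-+B(t)+J(t)\qquad\text{or}\qquad X(t)=x^-+B^\circ(t)+J(t)+ty$$

in the free and bridge cases respectively. Here $y=x^+-x^--J(1)$ in the bridge case, and we set $y=0$ in the free case. A path $x$ determines $\eta$ through its jumps. It therefore determines $J$ and the continuous part $x^c=x-x^--J$.

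For $n\in\{2,4,8,\dots\}$ put $\tau_n(t)=\lfloor nt\rfloor/n$, and put $\tau_\infty(t)=t$. Define probability measures $\pi_n=\rho_n\mathbf P$ by

$$\rho_n(x)\propto\exp\Big(\int_0^1f(x\circ\tau_n)\cdot dx^c-\frac12\int_0^1|f(x\circ\tau_n)|^2dt-\Phi(x\circ\tau_n)-\frac12|y|^2\Big). \tag{3}$$

By Girsanov's theorem and Bayes's rule, $\pi=\pi_\infty$ is the measure that we wish to sample. For finite $n$ the grid values $x_i=x(i/n)$ have the density of the Euler approximation,

$$\pi_n(x)\propto e^{-\Phi(x\circ\tau_n)}\prod_{i=1}^np_{1/n}\Big(x_i-x_{i-1}-\frac1nf(x_{i-1})\Big), \tag{4}$$

where $p_t$ is the density of $B(t)+J(t)$. The value $x_0=x^-$ is fixed, as is $x_n=x^+$ in the bridge case.

## 3. Langevin Stochastic PDEs

**3.1. The Equation.** Let $s$ denote algorithmic time. The Langevin equation for $\pi$ is

$$\frac{\partial x}{\partial s}=\Big(\frac{\partial}{\partial t}+\nabla f(x)^\top\Big)\Big(\frac{\partial x^c}{\partial t}-f(x)\Big)-D\Phi(x)+\sqrt2\,\frac{\partial W}{\partial s}, \tag{5}$$

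where the last term is space-time white noise. It is nonlinear even when $f=0$ and $\Phi=0$, because only the continuous part of $x$ is differentiated.

To interpret (5), let $\mathcal K$ be the space of smooth $h$ with $h(0)=0$, and also $h(1)=0$ in the bridge case. For $h\in\mathcal K$ the drift tested against $h$ is

$$\beta_h(x)=-\int_0^1\big(h'-\nabla f(x)h\big)\cdot\big(dx^c-f(x)\,dt\big)-\langle D\Phi(x),h\rangle .$$

This is an Itô integral, defined for $\pi$-almost every $x$. The energy associated with (5) is

$$\mathcal E(F)=\int\|DF\|^2_{\mathcal H}\,d\pi,\qquad F\in C_b^1(\mathcal H).$$

**Theorem 1.**

- *The form $\mathcal E$ is closable. Its closure defines a $\pi$-reversible Markov process $x_s$ with continuous trajectories in $\mathcal H$, whose semigroup we denote by $T_s$.*
- *Started from $\pi$, this process solves (5) weakly: there is a cylindrical Brownian motion $W$ such that, for all $h\in\mathcal K$,*
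$$\langle x_s-x_0,h\rangle=\int_0^s\beta_h(x_u)\,du+\sqrt2\,\langle W_s,h\rangle .$$
- *Let $P_m$ be finite rank orthogonal projections increasing to the identity, and let $T^{(m)}_s$ be the Langevin semigroup of the law of $P_mx$ under $\pi$. Then $T_s^{(m)}\mathbb E_\pi[F\,|\,P_mx]\to T_sF$ in $L^2(\pi)$, for all $F\in L^2(\pi)$ and $s>0$.*

The first two statements apply the general theory of [1, 17]. The third matters because the weak formulation alone does not determine the dynamics. The same construction, applied to $\pi(\cdot\,|\,\eta)$, gives weak solutions in which $J$ never changes. Theorem 1 identifies the solution which finite dimensional Langevin equations select.

**3.2. Ergodicity.** The following is our main result.

**Theorem 2.**

- *If $\delta<4$ then $T_sF\to\int F\,d\pi$ in $L^2(\pi)$ for every $F\in L^2(\pi)$. In the free case $T_s$ has a spectral gap.*
- *If $\delta\ge4$ then, for each $s$, the stationary process satisfies the following almost surely: $x_s$ has the same set of jump times as $x_0$. In particular it is not ergodic.*

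Thus for Gaussian jump sizes the Langevin SPDE is a valid sampler in dimensions one, two and three, and in no others. It is valid in every dimension for tempered stable jumps.

**3.3. Mathematical Structure of the Langevin Equation.** The following picture is only a heuristic, but both halves of the proof are modelled on it. Think of $x_s$ as a random string which can break and heal. A break of size $r$ is comparable to the Brownian fluctuation over a window of length $r^2$. It can therefore be healed by altering the path in that window alone, at a distance $r\cdot\sqrt{r^2}=r^2$ in $\mathcal H$. Paths with such a break have probability of order $r^\delta$. The conductance of the bottleneck at scale $r$ is then $r^\delta/(r^2)^2=r^{\delta-4}$.

Shrinking a jump while leaving $x^c$ alone costs a distance $r$ rather than $r^2$, and would suggest the threshold $\delta=2$. Ergodicity for $2\le\delta<4$ comes from passing the jump into the Brownian component, one scale at a time. The exponent four also governs whether a stochastic heat equation, observed at one location, hits points [6]; see [19] for hitting properties of the whole string.

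The closest earlier construction known to us is the Wasserstein diffusion of von Renesse and Sturm [21]. It may be viewed as a Langevin dynamics for the bridge of the Gamma subordinator, and Döring and Stannat [7] proved Poincaré and logarithmic Sobolev inequalities for it. That work concerns one particular noise, with no Brownian part, and no threshold arises.

## 4. Computational Complexity

We now apply the finite dimensional Langevin equation to the density (4):

$$\frac{dx}{ds}=\mathcal A\,\nabla\log\pi_n(x)+\sqrt{2\mathcal A}\,\frac{dW}{ds}. \tag{6}$$

Write $T^n_s$ for its semigroup and $\mathcal E_n(F)=\int\langle\nabla F,\mathcal A\nabla F\rangle\,d\pi_n$ for its energy. The *relaxation time* $M(n)$ is the least constant such that

$$\operatorname{Var}_{\pi_n}F\le M(n)\,\mathcal E_n(F)\quad\text{for all }F .$$

It is measured in units of algorithmic time. Unlike the quantity of the same name in [4], it does not count the steps of a time discretization.

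**4.1. Finite Differences.** The choice $\mathcal A=nI$ is the finite difference analogue of (5).

**Theorem 3.** *Let $\mathcal A=nI$.*

- *If $\delta<4$, there is a function $e(s)$, independent of $n$ and tending to zero as $s\to\infty$, such that every initial law $\mu\ll\pi_n$ satisfies*
$$\|\mu T^n_s-\pi_n\|_{TV}\le e(s)\,\|d\mu/d\pi_n\|_{L^2(\pi_n)}.$$
*In the free case $M(n)=\mathcal O(1)$.*
- *If $\delta\ge4$ then $M(n)\to\infty$, and $M(n)\ge c\,n^{(\delta-4)/2}(\log n)^{1-\delta/2}$ for some $c>0$. In the free case $M(n)=n^{(\delta-4)/2+o(1)}$.*

The message of the first statement is that gradient information alone moves between different numbers and positions of jumps, at a rate which does not deteriorate under mesh refinement. The slow mode in the second statement is not a tail effect. It is, approximately, the indicator of the event that the path has a jump.

**4.2. Preconditioning.** Let $\mathcal C_n$ be the covariance matrix of the grid values of $B$, or of $B^\circ$ in the bridge case. For Gaussian noise the choice $\mathcal A=\mathcal C_n$ underlies the preconditioned methods of [4], and the dimension-independent spectral gaps of [11, 15].

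**Theorem 4.** *If $\mathcal A=\mathcal C_n$ and $\delta>0$, then $M(n)\ge c\,n^{\delta/2}(\log n)^{1-\delta/2}$ for some $c>0$.*

So the usual advice is reversed by jumps. For a scalar signal with Gaussian jump sizes and a free end-point, the relaxation time is bounded without preconditioning, and is at least $n^{1/2-o(1)}$ with it. The preconditioner slows down the small scales, and those are the scales at which jumps are born.

## 5. Conclusions

For the jump diffusions covered by Condition 1 we have shown the following.

- **SPDEs.** The Langevin equation has a reversible weak solution, selected by Galerkin approximation.
- **Ergodicity.** This solution samples the target if and only if $\delta<4$.
- **Complexity.** The same threshold decides whether the finite difference dynamics is mesh-independent. In the free case the exponent of the relaxation time is determined exactly.

Several questions are not settled here.

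- **Bridges.** For $\delta<4$ we prove convergence uniformly in the mesh, but not an exponential rate.
- **Stochastic Analysis.** We give no pathwise formulation of (5). Noise without a Brownian part is not covered.
- **Numerical Analysis.** We prove convergence to (5) for Galerkin approximations, but not for (6). The cost of discretizing $s$ and adding a Metropolis step also remains to be found.

## Appendix. Proof of Theorems

Constants $C$ and $c$ may depend on the data of the problem, but never on $n$ or on the test function $F$. Except in the proof of Theorem 4 we take $\mathcal A=nI$, and we treat finite and infinite $n$ together.

For finite $n$, let $\mathcal F_n$ consist of the $C^1_b$ functions of the unconstrained grid values, and set

$$\|h\|_n^2=\frac1n\sum_{i=1}^n|h(i/n)|^2,\qquad\|DF\|_n^2=n\sum_i|\partial_{x_i}F|^2 .$$

For $n=\infty$, let $\mathcal F_\infty=C_b^1(\mathcal H)$, let both norms be that of $\mathcal H$, and let $\mathcal E_\infty=\mathcal E$. In all cases $\mathcal E_n(F)=\mathbf E[\rho_n\|DF\|_n^2]$, and the derivative of $F$ in a direction $h$ is at most $\|DF\|_n\|h\|_n$.

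Given $\eta$, the path $X$ is Gaussian under $\mathbf P$. Its Cameron–Martin space is the closure of $\mathcal K$ in the norm $\|h'\|_{\mathcal H}$, which dominates $\|h\|_n$. Hence the Gaussian Poincaré inequalities in $L^2$ and in $L^1$ [20] give

$$\operatorname{Var}_{\mathbf P}(F\,|\,\eta)\le\mathbf E\big[\|DF\|_n^2\,\big|\,\eta\big],\qquad\mathbf E\big[\,|F-\mathbf E[F|\eta]|\,\big|\,\eta\big]\le C\,\mathbf E\big[\|DF\|_n\,\big|\,\eta\big]. \tag{7}$$

We write $\eta+a$ for $\eta$ with the atom $a$ added, and $D_aG=G(\eta+a)-G(\eta)$. We use the Mecke formula and the Poisson Poincaré inequality [16, Chapters 4 and 18]:

$$\mathbf E\sum_{a\in\eta}H(a,\eta)=\mathbf E\int H(a,\eta+a)\,\lambda(da),\qquad\operatorname{Var}_{\mathbf P}G\le\mathbf E\int(D_aG)^2\lambda(da).$$

By (2), $g(z)\le Ce^{-c_0|z|}$. In particular $J(1)$ has an exponential moment.

**Lemma 1.** *For every $p\in\mathbb R$ there is $C_p$ such that, for all $n\le\infty$,*

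$$\mathbf E[\rho_n^p\,|\,\eta]\le C_p\exp\Big(C_p|y|-\frac p2|y|^2\Big).$$

*Moreover $\rho_n\to\rho_\infty$ in $L^1(\mathbf P)$.*

*Proof.* In the bridge case $x^c(t)=B^\circ(t)+ty$, and $dB^\circ=d\tilde B-B^\circ(1-t)^{-1}dt$ for a Brownian motion $\tilde B$ independent of $\eta$. The stochastic integral in (3) is therefore bounded in modulus by

$$\Big|\int_0^1f(x\circ\tau_n)\cdot d\tilde B\Big|+C|y|+C\int_0^1\frac{|B^\circ(t)|}{1-t}\,dt .$$

The first term has exponential moments of all orders, bounded in terms of $\sup|f|$. The last has them by Fernique's theorem. In the free case only the first term is present.

This proves the bound for the unnormalized density. The cases $p=1$ and $p=-1$, with Jensen's inequality, show that the normalizing constants are bounded above and below. Finally, the exponents in (3) converge in probability, by dominated convergence for stochastic integrals, and the case $p=2$ gives uniform integrability. □

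We shall use three consequences:

$$\mathbf E[\rho_n\,|\,\eta]\le C,\qquad\mathbf E\rho_n^2\le C,\qquad\mathbf E[\rho_n^{-2}\,|\,\eta]\le C_K\ \text{ on }\{|J(1)|\le2K\}. \tag{8}$$

**Proof of Theorem 1:**

For $h\in\mathcal K$ the shift $x\mapsto x+\theta h$ leaves $\eta$ unchanged. The Cameron–Martin formula, applied given $\eta$, shows that

$$\mathbf E\Big[(F\rho_\infty)(X+\theta h)\exp\Big(-\theta\int_0^1h'\cdot dx^c-\frac{\theta^2}2\|h'\|^2_{\mathcal H}\Big)\Big]$$

does not depend on $\theta$. Since $f\in C_b^2$, the exponent in (3) is differentiable along this shift in every $L^p(\mathbf P)$. The estimates of Lemma 1 hold equally for the shifted path, and justify differentiation at $\theta=0$. This gives

$$\int\langle DF,h\rangle\,d\pi=-\int F\beta_h\,d\pi,\qquad\beta_h\in L^2(\pi). \tag{9}$$

The measure $\pi$ has full support in $\mathcal H$ and finite second moments. For such a measure on a separable Hilbert space, the validity of (9) on a dense subspace has the following consequences; see [17, Sections II.3, IV.4 and V.1] and [1].

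- The form $\mathcal E$ is closable on smooth cylinder functions.
- The closure is associated with a reversible diffusion in $\mathcal H$.
- The processes $\langle x_s-x_0,h\rangle-\int_0^s\beta_h(x_u)\,du$ are jointly Brownian, with covariation $2\langle h,\tilde h\rangle s$ for the directions $h,\tilde h$.

If $F\in C_b^1(\mathcal H)$ then $F\circ P_m\to F$ in the norm $(\mathcal E(\cdot)+\|\cdot\|^2_{L^2(\pi)})^{1/2}$, by bounded convergence. So cylinder functions and $C_b^1(\mathcal H)$ have the same closure. This proves the first two statements.

Let $V_m$ be the closure in this norm of the $C^1_b$ functions of $P_mx$. The restriction of $\mathcal E$ to $V_m$ is the form of $T^{(m)}_s$. Let $R$ be the resolvent of $T_s$ at $1$. Let $R_m$ be the resolvent of $T_s^{(m)}$ at $1$, composed with conditional expectation given $P_mx$. Then $R_mF$ is the orthogonal projection of $RF$ onto $V_m$ in the form norm. The $V_m$ increase and have dense union, so $R_m\to R$ strongly. The function $r\mapsto e^{-s(1/r-1)}$ is continuous on $[0,1]$, and applying it to $R_m$ and $R$ gives the third statement. □

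We turn to upper bounds on the relaxation time. Put $w(z)=1$ if $\delta>0$, and $w(z)=|z|^2\wedge1$ otherwise, and write $w(a)=w(z)$ for $a=(t,z)$. Then $m=\int w\,d\nu$ is finite. Set

$$S=\sum_{a\in\eta}w(a),\qquad A=2+2m,\qquad\psi=\frac A{A+S}.$$

The next lemma says that births and deaths of jumps still equilibrate when they are slowed down by the factor $\psi$. The argument is of the Lyapunov type used in [2].

**Lemma 2.** *For bounded $G(\eta)$,*

$$\operatorname{Var}_{\mathbf P}G\le5\,\mathbf E\Big[\psi\int(D_aG)^2\lambda(da)\Big].$$

*Proof.* Subtract a constant from $G$ so that $u=G\psi^{1/2}$ has mean zero. Put $Q=\mathbf E\int(D_au)^2\lambda(da)$, so that $\mathbf Eu^2\le Q$. Since $w\le1$, the Mecke formula gives

$$\mathbf E[Su^2]=\mathbf E\int w(a)\,u(\eta+a)^2\lambda(da)\le2Q+2m\,\mathbf Eu^2\le AQ .$$

As $G^2=u^2(1+S/A)$, we obtain $\mathbf EG^2\le2Q$. Also $|D_au|\le\psi^{1/2}|D_aG|+|G|\,w(a)/(2A)$. Therefore

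$$\mathbf EG^2\le4\,\mathbf E\Big[\psi\int(D_aG)^2\lambda(da)\Big]+\frac m{A^2}\,\mathbf EG^2 .$$

The result follows because $m/A^2\le1/16$. □

Fix $\kappa\in(1,2)$, on which constants may now depend. With $n^{-1/\kappa}=0$ when $n=\infty$, define

$$\ell(u)=(u\wedge1)^{\kappa/2}\,\mathbb I\{u>n^{-1/\kappa}\},\qquad L_n=1+\int_{n^{-1/\kappa}}^1u^{\kappa+1-\delta}\,du .$$

For $F\in\mathcal F_n$ put

$$G(\eta)=\mathbf E[F\,|\,\eta],\qquad\gamma(\eta)=\mathbf E\big[\|DF\|_n^{4/3}\,\big|\,\eta\big]^{3/4}.$$

The following lemma is the central step. It removes one jump by passing it into the Brownian component.

**Lemma 3.** *Let $t$ not be a dyadic rational, and let $z=re$ with $|e|=1$. Then*

$$|D_{(t,z)}G|\le C(r\wedge1)\,\gamma(\eta)+C\int_0^r\ell(u)\,\gamma\big(\eta+(t,ue)\big)\,du .$$

*Proof.* Let $R_j$ be the continuous function which rises linearly from $0$ to $1$ across the dyadic interval of length $2^{-j}$ containing $t$, and is constant on either side. Let $I$ be the indicator function of $[t,1]$. In the bridge case subtract the identity function from both $R_j$ and $I$.

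Write $X^\eta$ for the path under $\mathbf P$ given $\eta$. Then $X^{\eta+(t,ue)}=X^\eta+ueI$. Each $R_j$, multiplied by $e$, lies in the Cameron–Martin space, and

$$\|R_j'\|_{L^2}\le2^{j/2},\qquad\|I-R_j\|_n\le2^{-j/2},\qquad\|I-R_j\|_n=0\ \text{ if }2^j\ge n .$$

The last two properties hold because $I-R_j$ is bounded by $1$, and vanishes outside the interior of the dyadic interval.

For $u\le1$ let $j(u)=\lfloor\kappa\log_2(1/u)\rfloor$. Set $r_0=r\wedge1$ and

$$h_u=e\int_u^{r_0}R_{j(v)}\,dv\quad(u\le r_0),\qquad h_u=0\quad(u>r_0).$$

Since $\kappa<2$, these shifts are uniformly bounded in the Cameron–Martin norm:

$$\|h_u'\|_{\mathcal H}\le\int_0^1v^{-\kappa/2}\,dv<\infty .$$

By the Cameron–Martin formula and Hölder's inequality with exponents $4/3$ and $4$, for any configuration $\eta'$ and any $\theta\in[0,1]$,

$$\mathbf E\,\|DF(X^{\eta'}+\theta h_u)\|_n\le C\,\gamma(\eta'). \tag{10}$$

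Here and in the rest of this proof the expectation is over the Brownian component only.

Now consider

$$H(u)=\mathbf E\,F(X^\eta+ueI+h_u),\qquad0\le u\le r .$$

The argument of $F$ moves with velocity $e(I-R_{j(u)})$ for $u<r_0$, and with velocity $eI$ for $u>r_0$. In both ranges the velocity has norm at most $\sqrt2\,\ell(u)$. So (10) gives

$$|H'(u)|\le C\,\ell(u)\,\gamma\big(\eta+(t,ue)\big).$$

At one end, $H(r)=G(\eta+(t,z))$. At the other, $H(0)=\mathbf EF(X^\eta+h_0)$ with $\|h_0\|_n\le r_0$. Interpolating along $\theta h_0$ and using (10) again, we get $|H(0)-G(\eta)|\le Cr_0\gamma(\eta)$. □

**Lemma 4.** *For measurable $\varphi\ge0$ on $\mathbb R^d$,*

$$\int\Big(\int_0^{|z|}\ell(u)\,\varphi\Big(\frac{uz}{|z|}\Big)du\Big)^2\nu(dz)\le CL_n\int w\,\varphi^2\,d\nu .$$

*Proof.* In polar coordinates it suffices to treat each ray $\{ue:u>0\}$, with weight $q(u)=u^{\delta-1}g(ue)$. By Muckenhoupt's criterion [18], the best constant on that ray is at most

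$$4\sup_{r>0}\Big(\int_r^\infty q\,du\Big)\Big(\int_0^r\frac{\ell^2}{wq}\,du\Big).$$

If $g(re)=0$ then $q$ vanishes beyond $r$, by (2), and this $r$ may be ignored. Otherwise (2) bounds the product by a constant times

$$\Big(\int_r^\infty u^{\delta-1}e^{-c_0(u-r)}du\Big)\Big(\int_0^r\frac{\ell(u)^2}{w(u)}\,u^{1-\delta}e^{-c_0(r-u)}du\Big).$$

There are three cases.

- If $r\le1$ and $\delta>0$, the two factors are at most $C$ and $L_n$.
- If $r\le1$ and $\delta\le0$, they are at most $Cr^{\delta-\kappa}$ and $Cr^{\kappa-\delta}$.
- If $r>1$, they are at most $Cr^{\delta-1}$ and $C(L_ne^{-c_0r}+r^{1-\delta})$.

In each case the product is at most $CL_n$. □

For $1\le K\le\infty$ define

$$\chi=\big(2-|J(1)|/K\big)_+\wedge1,\qquad\gamma_K=\gamma\,\mathbb I\{|J(1)|\le2K\}.$$

**Lemma 5.** *For $F\in\mathcal F_n$,*

$$\operatorname{Var}_{\mathbf P}(G\chi)\le CL_n\,\mathbf E\gamma_K^2+CK^{-2}\sup|F|^2 .$$

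*Proof.* For $a=(t,z)$ we have

$$|D_a(G\chi)|\le|D_aG|\,\mathbb I\big\{|J(1)|\le2K,\ |J(1)+z|\le2K\big\}+K^{-1}|z|\sup|F| .$$

When the indicator equals one, the whole segment from $J(1)$ to $J(1)+z$ lies in the ball of radius $2K$. Thus $\gamma$ may be replaced by $\gamma_K$ in Lemma 3. Together with Lemma 4 this gives

$$\int\big(D_a(G\chi)\big)^2\lambda(da)\le C\gamma_K^2+CL_n\int w(a)\,\gamma_K(\eta+a)^2\lambda(da)+CK^{-2}\sup|F|^2 .$$

Multiply by $\psi$ and take expectations. By the Mecke formula,

$$\mathbf E\Big[\psi\int w(a)\,\gamma_K(\eta+a)^2\lambda(da)\Big]\le\mathbf E\Big[\gamma_K^2\,\frac{AS}{A-1+S}\Big]\le A\,\mathbf E\gamma_K^2 .$$

Now apply Lemma 2. □

**Proof of Theorems 2 and 3, upper bounds:**

If $\delta<4$, choose $\kappa>\delta-2$. Then $L_n$ is bounded for all $n\le\infty$. If $\delta\ge4$ then $L_n\le Cn^{(\delta-2)/\kappa-1}$, and the exponent tends to $(\delta-4)/2$ as $\kappa\to2$.

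- *Spectral gap in the free case.*

Lemma 5 with $K=\infty$, and the first inequality in (7), give

$$\operatorname{Var}_{\mathbf P}F\le CL_n\,\mathbf E\|DF\|_n^2,\qquad F\in\mathcal F_n. \tag{11}$$

Let $\Psi_n(X)$ be the solution $x$ of

$$x(t)=X(t)+\int_0^tf\big(x(\tau_n(u))\big)\,du .$$

When $\Phi=0$, the measure $\pi_n$ is the image of $\mathbf P$ under $\Psi_n$. The map $\Psi_n$ is continuously differentiable. By Gronwall's lemma its derivative is bounded in the norm $\|\cdot\|_n$, uniformly in $n$. Applying (11) to $F\circ\Psi_n$ gives

$$\operatorname{Var}_{\pi_n}F\le CL_n\,\mathcal E_n(F).$$

A bounded $\Phi$ multiplies the constant by at most $e^{2\sup|\Phi|}$. This proves the spectral gap in Theorem 2 and both upper bounds on $M(n)$.

- *Uniform convergence for $\delta<4$, in both cases.*

Let $|F|\le1$ and $K<\infty$. By Hölder's inequality,

$$\gamma^2\le\mathbf E\big[\rho_n\|DF\|_n^2\,\big|\,\eta\big]\,\mathbf E[\rho_n^{-2}\,|\,\eta]^{1/2}.$$

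So (8) gives $\mathbf E\gamma_K^2\le C_K\mathcal E_n(F)$. Put $b=\mathbf E(G\chi)$. On the event $\{|J(1)|\le K\}$ we have $\chi=1$. Hence, by (7) and Lemma 5,

$$\mathbf E|F-b|\le C\,\mathbf E\gamma_K+\mathbf E|G\chi-b|+2\,\mathbf P(|J(1)|>K)\le C_K\,\mathcal E_n(F)^{1/2}+C/K .$$

Since $\mathbf E\rho_n^2\le C$ and $|F-b|\le2$,

$$\operatorname{Var}_{\pi_n}F\le\mathbf E\big[\rho_n(F-b)^2\big]\le C\big(\mathbf E|F-b|\big)^{1/2}.$$

Choosing $K$ large, we find for each $\epsilon>0$ a constant $M_\epsilon$, independent of $n\le\infty$, such that

$$\operatorname{Var}_{\pi_n}F\le M_\epsilon\,\mathcal E_n(F)+\epsilon\qquad\text{whenever }|F|\le1 .$$

By truncation and approximation this holds on the closed domain of $\mathcal E_n$.

This is a weak Poincaré inequality, and we conclude as in [23]. The function $v(s)=\operatorname{Var}_{\pi_n}(T_s^nF)$ satisfies

$$v'=-2\,\mathcal E_n(T^n_sF)\le-2(v-\epsilon)/M_\epsilon .$$

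Thus $v(s)\le e(s)^2$, where

$$e(s)^2=\inf_{\epsilon>0}\big(\epsilon+e^{-2s/M_\epsilon}\big)\to0\quad\text{as }s\to\infty .$$

For finite $n$, the Cauchy–Schwarz inequality gives the total variation bound in Theorem 3. For $n=\infty$, density of bounded functions in $L^2(\pi)$ gives the convergence in Theorem 2. □

For the lower bounds assume $\delta>0$. The path then has finitely many jumps $(t_i,z_i)$, $1\le i\le k$. Let

$$\bar x=x-\sum_iz_i\,\mathbb I_{[t_i,1]},$$

which is a continuous function. For $0<\epsilon\le1/2$ put $r_\epsilon=A_0\sqrt{\epsilon\log(1/\epsilon)}$, where $A_0$ is a large constant. Given a measurable $\theta:[0,1]^2\to[0,1]$ with $\theta(t,t)=1$, define $\mathcal B(\epsilon,\theta)$ to be the event that

$$\sup_{|t-t'|\le2\epsilon}|\bar x(t)-\bar x(t')|>\frac{r_\epsilon}2\qquad\text{or}\qquad\Big|\sum_l\theta(t_i,t_l)\,z_l\Big|\le3r_\epsilon\ \text{ for some }i .$$

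**Lemma 6.** *If $A_0$ is large enough then $\pi_n(\mathcal B(\epsilon,\theta))\le Cr_\epsilon^\delta$, uniformly in $\epsilon$, $\theta$ and $n\le\infty$.*

*Proof.* Under $\mathbf P$, the path $\bar x$ is a Brownian motion or bridge plus an affine function of slope $\mathcal O(1+|J(1)|)$. By the reflection principle, a union bound and the exponential moment of $J(1)$, the first event has $\mathbf P$-probability at most $C\epsilon^\delta$ for large $A_0$. Since $\mathbf E\rho_n^2\le C$, its $\pi_n$-probability is at most $C\epsilon^{\delta/2}$.

The second event depends only on $\eta$. By the first bound in (8) and the Mecke formula, its $\pi_n$-probability is at most

$$C\sup_{v\in\mathbb R^d}\nu\{z:|z+v|\le3r_\epsilon\}.$$

This is at most $Cr_\epsilon^\delta$, because $\nu$ has density at most $C|z|^{\delta-d}$ and $0<\delta\le d$. □

Below, $[u]=u_+\wedge1$ denotes truncation to $[0,1]$.

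**Proof of Theorem 2, $\delta\ge4$:**

Let $\varphi(a,b)$ be a bounded probability density with compact support in $\{0<a<b<1\}$. Define

$$U(x)=\iint\mathbb I\{x\text{ has a jump in }[a,b]\}\,\varphi(a,b)\,da\,db .$$

We show that $U$ lies in the closed domain of $\mathcal E$ and has zero energy. Constants may depend on $\varphi$.

*Step 1: a detector at one scale.* For small $\epsilon$ set

$$Y(x,t)=\frac1\epsilon\int_0^\epsilon\big(x(t+u)-x(t-u)\big)\,du,\qquad F_{a,b}(x)=\Big[\frac1{r_\epsilon}\sup_{t\in[a,b]}|Y(x,t)|-1\Big].$$

The supremum may be taken over countably many linear functionals on $\mathcal H$, each of norm at most $\sqrt{2/\epsilon}$. Approximate it by finite maxima and use weak compactness in the form domain. This shows that $F_{a,b}$ belongs to the domain, and that almost everywhere

$$\|DF_{a,b}\|_{\mathcal H}\le\frac{\sqrt2}{r_\epsilon\sqrt\epsilon}\;\mathbb I\Big\{r_\epsilon\le\sup_{t\in[a,b]}|Y(x,t)|\le2r_\epsilon\Big\}.$$

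With $\theta(t,t')=(1-|t-t'|/\epsilon)_+$ we have

$$Y(x,t)=Y(\bar x,t)+\sum_l\theta(t,t_l)\,z_l .$$

Suppose that $\mathcal B_\epsilon=\mathcal B(\epsilon,\theta)$ does not occur. If there is a jump in $[a,b]$, the supremum exceeds $5r_\epsilon/2$. If there is none in $[a-\epsilon,b+\epsilon]$, the supremum is at most $r_\epsilon/2$. In these two cases $F_{a,b}$ equals $1$ and $0$ respectively, and its gradient vanishes. In the remaining case $a$ or $b$ lies within $\epsilon$ of a jump, and such pairs have $\varphi$-measure at most $C\epsilon k$.

Take $\epsilon=2^{-j}$, write $\mathcal B_j$ for the corresponding event, and let $F_j=\iint F_{a,b}\,\varphi\,da\,db$. We have shown that

$$|F_j-U|\le\mathbb I_{\mathcal B_j}+C2^{-j}k,\qquad\|DF_j\|_{\mathcal H}\le Cj^{-1/2}\big(2^j\,\mathbb I_{\mathcal B_j}+k\big).$$

By (8), $\mathbb E_\pi k^2<\infty$. By Lemma 6 and $\delta\ge4$, we have $\pi(\mathcal B_j)\le Cj^24^{-j}$. In particular $F_j\to U$ in $L^2(\pi)$.

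*Step 2: averaging over scales.* A single scale suffices when $\delta>4$, but not when $\delta=4$. Given $N$, choose $N'$ so that $\Lambda=\sum_{j=N}^{N'}j^{-1}\ge N$, and put

$$U_N=\frac1\Lambda\sum_{j=N}^{N'}\frac{F_j}j .$$

Then $U_N\to U$ in $L^2(\pi)$. Using $\pi(\mathcal B_i\cap\mathcal B_j)\le\pi(\mathcal B_j)$ for $i\le j$, we obtain

$$\begin{aligned}\mathcal E(U_N)&\le\frac C{\Lambda^2}\sum_{j=N}^{N'}\sum_{i\le j}(ij)^{-3/2}\,2^{i+j}\,j^24^{-j}+\frac CN\\&\le\frac C{\Lambda^2}\sum_{j=N}^{N'}\frac1j+\frac CN\;\le\;\frac CN .\end{aligned}$$

The second line uses $\sum_{i\le j}i^{-3/2}2^{i-j}\le Cj^{-3/2}$. Since the form is closed, $U$ belongs to its domain and $\mathcal E(U)=0$.

*Step 3: conservation of the jump times.* It follows that $T_sU=U$, and so for the stationary process

$$\mathbb E\big(U(x_s)-U(x_0)\big)^2=2\,\langle U,U-T_sU\rangle_{L^2(\pi)}=0 .$$

Let $\varphi$ range over the uniform densities on closed rational rectangles in $\{0<a<b<1\}$. The resulting countable family of functions $U$ determines the finite set of jump times. This set is not $\pi$-almost surely constant, so the process is not ergodic. □

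**Proof of Theorem 3, lower bounds, and of Theorem 4:**

Take $\epsilon=1/n$ and $r=r_{1/n}$. Let $\theta(t,t')$ be the indicator that $t$ and $t'$ lie in the same grid cell. Consider the Lipschitz function

$$F(x)=\Big[\frac1r\max_{1\le i\le n}|x_i-x_{i-1}|-1\Big].$$

Outside $\mathcal B(\epsilon,\theta)$, the maximum is at most $r/2$ if $k=0$, and exceeds $5r/2$ if $k\ge1$. So there $F=\mathbb I\{k\ge1\}$ and $\nabla F=0$.

By (8) and Jensen's inequality, the events $\{k=0\}$ and $\{k\ge1\}$ have $\pi_n$-probability bounded below. Together with Lemma 6 this gives $\operatorname{Var}_{\pi_n}F\ge c$ for large $n$.

Almost everywhere, $\nabla F$ is either zero or $r^{-1}$ times the gradient of $\langle e,x_i-x_{i-1}\rangle$, for some $i$ and some unit vector $e$.

- If $\mathcal A=nI$ then $\langle\nabla F,\mathcal A\nabla F\rangle\le2n/r^2$. By Lemma 6,
$$\mathcal E_n(F)\le Cn\,r^{\delta-2}\le Cn^{2-\delta/2}(\log n)^{\delta/2-1}.$$
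- If $\mathcal A=\mathcal C_n$ then $\langle\nabla F,\mathcal A\nabla F\rangle\le1/(nr^2)$, since an increment of $B$ or $B^\circ$ over one cell has variance at most $1/n$ in each direction. Hence
$$\mathcal E_n(F)\le Cn^{-\delta/2}(\log n)^{\delta/2-1}.$$

These give the two stated lower bounds on $M(n)$.

It remains to show that $M(n)\to\infty$ when $\mathcal A=nI$ and $\delta=4$. Suppose instead that $M(n)\le M$ along a subsequence. For $F\in C^1_b(\mathcal H)$ put $F_n(x)=F(x\circ\tau_n)$. Then $F_n\in\mathcal F_n$ and

$$\|DF_n\|_n\le\|DF(x\circ\tau_n)\|_{\mathcal H}.$$

Almost surely $x\circ\tau_n\to x$ in $\mathcal H$, and $\rho_n\to\rho_\infty$ in $L^1(\mathbf P)$ by Lemma 1. Passing to the limit in the Poincaré inequality for $F_n$ gives $\operatorname{Var}_\pi F\le M\,\mathcal E(F)$. This extends to the closed domain, and contradicts the existence of a non-constant $U$ with $\mathcal E(U)=0$. □
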